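# A short proof of the asymptotic normality of the integrated conditional log-quantile estimator in the random covariate case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gardes and Stupfler estimate the tail index of a heavy-tailed response, given a random covariate, by a weighted integral of local empirical log-quantiles. They prove pointwise asymptotic normality under a second-order condition, rate conditions on the number of observations used, and a bound on the local oscillation of the conditional log-quantile function. We give a short, elementary proof of this theorem and of the accompanying consistency result. After the covariate is removed, an exact identity reduces the problem to two terms: a weighted sum of independent exponential variables, and a bias whose limit follows from dominated convergence. No expansion of log-spacings and no Gaussian process approximation is used. Their basic assumption on the weights, which involves a nonincreasing square-integrable kernel, is kept. Their additional assumption on this kernel is removed, and the second-order parameter may be zero.

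**AMS Subject Classifications:** 62G05, 62G20, 62G30, 62G32.

**Keywords:** Conditional tail index, random covariate, kernel estimator, Rényi representation, asymptotic normality.

## 1 Introduction

The frequency of very large values of a heavy-tailed variable is governed by its tail index. The classical estimator of this index is due to Hill [11]. Csörgő et al. [6] extended it to a family of kernel estimators, whose asymptotic normality they obtained through Brownian bridge approximations. Beirlant et al. [1] developed another route, based on an asymptotic exponential regression model for the log-spacings of the largest observations.

When a covariate is recorded with the response, the tail index becomes a function of it. For nonrandom covariates, Gardes and Girard [8] studied weighted log-spacings in a moving window, using the results of [1]. Gardes and Stupfler [9] treated random covariates in a metric space. Their later article [10] also addresses extreme conditional quantiles; all our comparisons refer to [9].

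The main result of [9] is its Theorem 2, on asymptotic normality. Its proof imports the expansion of [1, Theorem 2.1] and then controls five sums separately. The remainders in that expansion are bounded through partial sums, so a summation by parts and an extra hypothesis on the increments of the weights are needed. The covariate is handled by a conditional probability integral transform, a perturbation lemma for order statistics and a de-conditioning lemma.

Our purpose is to prove the same theorem without these tools. We rely on two observations.

- The responses in the window are a sample from a single mixture distribution, and quantile bounds are preserved by mixing. The estimator can therefore be built from one uniform sequence that is independent of the local sample size.
- The bias is exactly an integral whose integrand, at each point, is a function of one binomial variable. Only its first-order behavior matters, so the mean and variance of that variable are enough.

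Several ingredients are borrowed. The reduction to the covariate-free case through the oscillation of the log-quantile function comes from [9]. The leading term is treated with Rényi's representation and Lyapunov's theorem, as it is there. For the Hill estimator, an exact decomposition based on the Rényi and Karamata representations appears in Boucheron and Thomas [5, Proposition 2.2]. Writing an L-statistic as an integral of a function of the empirical distribution function is classical. Benchaira et al. [2] do so for kernel tail index estimators, and then apply a Taylor expansion and a Gaussian approximation. The conditional independence of the observations in a window is also standard, see Falk et al. [7]. Our contribution is the direct treatment of the bias and the resulting short proof.

Section 2 defines the model and the estimator. Section 3 states the results and compares the hypotheses with those of [9]. Section 4 contains some final comments, and the complete proofs are in the Appendix.

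## 2 Framework

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in\mathcal E\times(0,\infty)$, where $\mathcal E$ is a metric space. Write $F(\cdot|x)$ for the distribution function of $Y$ given $X=x$, and
$$q(\alpha|x)=\inf\{y: F(y|x)\ge 1-\alpha\},\qquad 0<\alpha<1.$$
A measurable, ultimately positive function $g$ belongs to $\mathcal{RV}_a$ if $g(st)/g(t)\to s^a$ as $t\to\infty$, for every $s>0$. A point $x\in\mathcal E$ is fixed throughout. All parameters and weight functions may depend on it, and we mostly leave it out of the notation. The model is:

**(M1)** The function $t\mapsto q(1/t|x)$ belongs to $\mathcal{RV}_\gamma$ for some $\gamma=\gamma(x)>0$.

Let $B$ be the closed ball with center $x$ and radius $h_x=h_x(n)\to0$, and set
$$M=\sum_{i=1}^n\mathbb I\{X_i\in B\},\qquad m=\mathbb E(M)=n\,\mathbb P(X\in B).$$
For $0<\alpha<1$, the local empirical quantile $\widehat q_n(\alpha)$ is the $(\lfloor M\alpha\rfloor+1)$-th largest of the responses whose covariates lie in $B$. Given a measurable $(0,1)$-valued function $u_x$, the estimator of [9] is
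$$\widehat\gamma_n=\int_0^{u_x(M)}\Psi(\alpha|u_x(M))\log\frac{\widehat q_n(\alpha)}{\widehat q_n(u_x(M))}\,d\alpha,$$
with $\widehat\gamma_n=0$ if $M=0$. The weights satisfy:

**(A1)** For every $u\in(0,1)$, the function $\Psi(\cdot|u)$ is integrable on $(0,u)$ and
$$\frac u\beta\int_0^\beta\Psi(\alpha|u)\,d\alpha=\Phi(\beta/u),\qquad 0<\beta\le u,$$
where $\Phi$ is a nonincreasing, square-integrable probability density on $(0,1)$.

The kernels $\Phi=1$ and $\Phi=-\log$ give local estimators of Hill and Zipf type.

## 3 Asymptotic properties

### 3.1 Main results

For $\delta>0$ and $m$ large, put $I_n=[m^{-1-\delta},1-m^{-1-\delta}]$. The variation of the conditional distribution over the window is measured by
$$\omega_n(\delta)=\sup_{\alpha\in I_n}\ \sup_{x'\in B}\left|\log\frac{q(\alpha|x')}{q(\alpha|x)}\right|.$$
The first statement is the consistency theorem of [9].

**Theorem 1.** *Suppose that (M1) and (A1) hold, that $m\to\infty$, and that $u_x\in\mathcal{RV}_{-a}$ with $0<a<1$. If $\omega_n(\delta)\to0$ for some $\delta>0$, then $\widehat\gamma_n\xrightarrow{\mathbb P}\gamma$.*

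Under (M1), Karamata's representation (Bingham et al. [4, Theorem 1.3.1]) gives
$$q(1/t|x)=c(t)\exp\left(\int_1^t\frac{\gamma+\Delta(v)}{v}\,dv\right),\qquad t>1.\tag{1}$$
Here $c$ is positive with a limit $c_\infty\in(0,\infty)$ at infinity, and $\Delta$ is locally integrable on $[1,\infty)$ and tends to $0$ at infinity. The second-order condition is:

**(M2)** Condition (M1) holds, and in (1) the function $c$ is ultimately constant, $\Delta$ has ultimately constant sign, and $|\Delta|\in\mathcal{RV}_\rho$ for some $\rho\le0$.

**Theorem 2.** *Suppose that (M2) and (A1) hold, that $m\to\infty$, that $u_x\in\mathcal{RV}_{-a}$ with $0<a<1$, and that*
$$(zu_x(z))^{1/2}\Delta(1/u_x(z))\to\lambda\in\mathbb R\quad\text{as }z\to\infty.$$
*Let $v_x=mu_x(m)$. If $v_x^{1/2}\omega_n(\delta)\to0$ for some $\delta>0$, then*
$$v_x^{1/2}(\widehat\gamma_n-\gamma)\xrightarrow{d}\mathcal N\big(\lambda\,\mathcal{AB},\ \gamma^2\mathcal{AV}\big),$$
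*where*
$$\mathcal{AB}=\int_0^1\Phi(s)s^{-\rho}\,ds\qquad\text{and}\qquad\mathcal{AV}=\int_0^1\Phi^2(s)\,ds.$$

### 3.2 Discussion of the hypotheses

Theorem 2 contains [9, Theorem 2], with the same estimator, rate conditions and limit. The representation displayed in [9] has $\Delta-\gamma$ where (1) has $\gamma+\Delta$. This is a misprint, since $q(1/t|x)$ has index $+\gamma$, and the proofs there use (1).

Three restrictions of [9] are relaxed.

First, the conditional quantile functions are assumed there to be continuous and decreasing, with $Y\ge0$. We keep only the consequence that $Y>0$ almost surely.

Second, their version of (M2) requires $c$ to be constant and $\rho$ to be negative.

Third, their Theorem 2 requires a condition (A2). It asks that $\Phi^{2+\kappa}$ be integrable for some $\kappa>0$, and that the increments $i\Phi(i/k)-(i-1)\Phi((i-1)/k)$ have a suitable integrable envelope. We need neither part. For example, the density $\Phi(t)$ proportional to $t^{-1/2}/\log(e^2/t)$ violates (A2), but it satisfies (A1) with $\Psi(\alpha|u)=\partial_\alpha[(\alpha/u)\Phi(\alpha/u)]$.

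## 4 Concluding remarks

The proof treats the two parts of the estimator at different levels of precision. The Pareto part needs a central limit theorem, and it is exactly a sum of independent variables. The bias already carries the small factor $\Delta$, so it needs only a law of large numbers. Because the log-spacings are never expanded individually, the remainders that condition (A2) serves to control do not arise.

As in [9], the results are pointwise in $x$, and the hypotheses make the localization error negligible. Uniformity in $x$ is not addressed.

## Appendix

Besides (1), we use the following textbook facts.

- *Rényi's representation* [12]. If $U_{1,p}<\cdots<U_{p,p}$ are standard uniform order statistics, then the variables $i\log(U_{i+1,p}/U_{i,p})$, $1\le i<p$, are independent and standard exponential.
- *Lyapunov's theorem* [3, Theorem 27.3]. Consider a triangular array of centered variables, independent within rows. If the row sums of the variances tend to $\sigma^2>0$ and those of the third absolute moments tend to $0$, then the row sums converge in distribution to $\mathcal N(0,\sigma^2)$.
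- *Uniform convergence and Potter's bound* [4, Theorems 1.5.2 and 1.5.6]. If $g\in\mathcal{RV}_\rho$, then $g(st)/g(t)\to s^\rho$ locally uniformly in $s>0$. Moreover, for each $\eta>0$, one has $g(st)/g(t)\le2s^\rho\max(s^\eta,s^{-\eta})$ whenever $t$ and $st$ are large enough.

### A.1 Auxiliary results

Throughout, (M1) and (A1) hold and $u_x\in\mathcal{RV}_{-a}$ with $0<a<1$. Extend $\Phi$ by $0$ on $(1,\infty)$, and let $K(t)=t\Phi(t)$, with $K(0)=0$. Condition (A1) reads
$$K(t)=\int_0^{ut}\Psi(\alpha|u)\,d\alpha,\qquad 0\le t\le1.\tag{2}$$
Thus $K$ is absolutely continuous on $[0,1]$, and $\Phi$ is nonnegative and nonincreasing on $(0,\infty)$. Also, the constant $C=\int_0^u|\Psi(\alpha|u)|\,d\alpha=\int_0^1|K'|$ does not depend on $u$. Since $t\Phi^2(t)\le\int_0^t\Phi^2$, we have
$$0\le K(t)\le(\mathcal{AV}\cdot t)^{1/2},\qquad t\ge0.\tag{3}$$

Let $U_1,U_2,\ldots$ be independent standard uniform variables, independent of the data. For an integer $p\ge1$, write $u=u_x(p)$ and $k=pu$, so that $u\to0$ and $k\to\infty$ as $p\to\infty$. The number $k$ need not be an integer. Define
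$$V_p(\alpha)=U_{\lfloor p\alpha\rfloor+1,p},\qquad G_p(s)=\frac1k\sum_{i=1}^p\mathbb I\{U_i\le us\}.$$
These are related by
$$V_p(\alpha)\le us\iff\alpha<uG_p(s).\tag{4}$$
For $0<s\le1/u$, the variable $G_p(s)$ has mean $s$ and variance at most $s/k$. Hence $G_p(s)\xrightarrow{\mathbb P}s$ for every $s>0$. In particular, the event
$$A_p=\{G_p(2)>1\}=\{V_p(u)\le2u\}$$
has probability tending to $1$.

For a real function $f$ on $(0,1)$, put $L_0(f)=0$ and
$$L_p(f)=\int_0^u\Psi(\alpha|u)\,\big[f(V_p(\alpha))-f(V_p(u))\big]\,d\alpha.$$
The map $L_p$ is linear, vanishes on constants, and satisfies
$$|L_p(f)|\le2C\max_{0<\alpha\le u}|f(V_p(\alpha))|.\tag{5}$$
The covariate-free version of the estimator is $T_p=L_p(\log q(\cdot|x))$. The first lemma reduces the problem to this statistic.

**Lemma 1.** *Let $\delta>0$ and suppose that $m\to\infty$. For $n$ large, there is a variable $\widetilde\gamma_n$ with the same distribution as $\widehat\gamma_n$ such that*
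$$\mathbb P\big(|\widetilde\gamma_n-T_M|>2C\omega_n(\delta)\big)\le2m^{-\delta}.$$

**Proof of Lemma 1.** Given the set of indices $\{i:X_i\in B\}$, the corresponding responses are independent with distribution function $F_B(y)=\mathbb E[F(y|X)\mid X\in B]$. Let $q_B(\alpha)=\inf\{y:F_B(y)\ge1-\alpha\}$. This function is nonincreasing, and $q_B(U_i)$ has distribution function $F_B$. Hence, given $M=p\ge1$, the function $\widehat q_n$ is distributed as $q_B\circ V_p$. We may therefore take $\widetilde\gamma_n=L_M(\log q_B)$.

Write $\omega=\omega_n(\delta)$, which we may assume finite, and let $\alpha\in I_n$. For all $x'\in B$,
$$F(y|x')\ge1-\alpha\ \text{ if }y\ge e^{\omega}q(\alpha|x),\qquad F(y|x')<1-\alpha\ \text{ if }y<e^{-\omega}q(\alpha|x).$$
Averaging over $x'$ preserves both inequalities, so $|\log q_B-\log q(\cdot|x)|\le\omega$ on $I_n$. By (5), $|\widetilde\gamma_n-T_M|\le2C\omega$ unless one of $U_1,\ldots,U_M$ falls outside $I_n$. This has probability at most $2m^{-1-\delta}\,\mathbb E(M)=2m^{-\delta}$. ∎

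The next lemma is the exact identity behind the proof.

**Lemma 2.** *We have $T_p=\gamma S_p+D_p+R_p$, where $R_p=L_p\big(\log(c(1/\cdot)/c_\infty)\big)$ and*
$$S_p=\int_0^{1/u}K(G_p(s))\,\frac{ds}s,\qquad D_p=\int_0^{1/u}K(G_p(s))\,\Delta\Big(\frac1{us}\Big)\frac{ds}s.$$

**Proof of Lemma 2.** Let $f(\alpha)=\int_1^{1/\alpha}(\gamma+\Delta(v))\,dv/v$, so that $T_p=L_p(f)+R_p$ by (1). For $0<\alpha<u$, the substitution $v=1/(us)$ gives
$$f(V_p(\alpha))-f(V_p(u))=\int_0^{1/u}\mathbb I\{V_p(\alpha)\le us<V_p(u)\}\Big[\gamma+\Delta\Big(\frac1{us}\Big)\Big]\frac{ds}s.$$
By (4), the indicator equals $\mathbb I\{\alpha<uG_p(s)\le u\}$. By (2), its integral against $\Psi(\alpha|u)\,d\alpha$ is $K(G_p(s))$. Fubini's theorem, which applies because the indicator vanishes for $s<U_{1,p}/u$, gives $L_p(f)=\gamma S_p+D_p$. ∎

The term $S_p$ produces the Gaussian limit.

**Lemma 3.** *As $p\to\infty$, $\sqrt k\,(S_p-1)\xrightarrow{d}\mathcal N(0,\mathcal{AV})$.*

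**Proof of Lemma 3.** Since $G_p(s)=i/k$ when $U_{i,p}\le us<U_{i+1,p}$,
$$\sqrt k\,S_p=\sum_{i=1}^{\lfloor k\rfloor}w_iE_i,\qquad w_i=\frac{\Phi(i/k)}{\sqrt k},\qquad E_i=i\log\frac{U_{i+1,p}}{U_{i,p}}.$$
The $E_i$ are independent and standard exponential, by Rényi's representation. Because $\Phi$ is nonincreasing on $(0,\infty)$,
$$0\le\int_0^1\Phi^j-\frac1k\sum_{i\ge1}\Phi^j(i/k)\le\int_0^{1/k}\Phi^j,\qquad j=1,2.$$
Let $\varepsilon_p=\big(\int_0^{1/k}\Phi^2\big)^{1/2}$, which tends to $0$. These two bounds, with the Cauchy–Schwarz inequality for $j=1$, give
$$\Big|\sum_i w_i-\sqrt k\Big|\le\varepsilon_p,\qquad 0\le\mathcal{AV}-\sum_i w_i^2\le\varepsilon_p^2.$$
Monotonicity also gives $w_i\le\varepsilon_p$, so $\sum_i w_i^3\le\varepsilon_p\,\mathcal{AV}\to0$. Thus $\sqrt k(S_p-1)=\sum_i w_i(E_i-1)+o(1)$, and Lyapunov's theorem applies. ∎

The term $D_p$ produces the bias.

**Lemma 4.** *Under (M2), $D_p/\Delta(1/u)\xrightarrow{\mathbb P}\mathcal{AB}$ as $p\to\infty$.*

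**Proof of Lemma 4.** Take $p$ large and set $r_p(s)=\Delta(1/(us))/\Delta(1/u)$ for $0<s\le2$. By (M2), $r_p(s)\to s^{-\rho}$. Since $\rho\le0$, Potter's bound with $\eta=1/4$ gives $0<r_p(s)\le C's^{-1/4}$, where $C'$ does not depend on $p$ or $s$.

On $A_p$ we have $K(G_p(s))=0$ for $s\ge2$. On this event, therefore,
$$\frac{D_p}{\Delta(1/u)}-\mathcal{AB}=\int_0^2\xi_p(s)\,ds,\qquad\text{where }\ \xi_p(s)=\frac{K(G_p(s))\,r_p(s)-K(s)\,s^{-\rho}}{s}.$$
The function $K$ is bounded, and continuous except possibly at $1$. As $G_p(s)\xrightarrow{\mathbb P}s$, it follows that $\mathbb E|\xi_p(s)|\to0$ for every $s\ne1$.

By (3) and Jensen's inequality, $\mathbb E K(G_p(s))\le(\mathcal{AV}\cdot s)^{1/2}$. Hence
$$\mathbb E|\xi_p(s)|\le2C'\mathcal{AV}^{1/2}s^{-3/4},$$
which is integrable on $(0,2)$. Dominated convergence yields $\mathbb E\int_0^2|\xi_p(s)|\,ds\to0$. Since $\mathbb P(A_p)\to1$, the lemma follows. ∎

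### A.2 Proofs of the main results

Since $\operatorname{Var}(M)\le m$ and $m\to\infty$, we have $M/m\xrightarrow{\mathbb P}1$, and so $M\xrightarrow{\mathbb P}\infty$. Let $(Z_p)$ be any sequence of functions of $(U_i)$. Independence gives $\mathbb P(Z_M\le t)=\sum_p\mathbb P(M=p)\,\mathbb P(Z_p\le t)$, and consequently
$$Z_p\xrightarrow{d}Z\ \text{ as }p\to\infty\quad\Longrightarrow\quad Z_M\xrightarrow{d}Z\ \text{ as }n\to\infty.\tag{6}$$

**Proof of Theorem 1.** For $p$ large, on $A_p$, the inequality $K\ge0$ and (5) give
$$|D_p|\le S_p\sup_{t\ge1/(2u)}|\Delta(t)|,\qquad|R_p|\le2C\sup_{t\ge1/(2u)}\Big|\log\frac{c(t)}{c_\infty}\Big|.$$
Both suprema tend to $0$, and $S_p\xrightarrow{\mathbb P}1$ by Lemma 3. Lemma 2 then shows that $T_p\xrightarrow{\mathbb P}\gamma$. By (6), $T_M\xrightarrow{\mathbb P}\gamma$. Since $\omega_n(\delta)\to0$, Lemma 1 transfers this limit to $\widehat\gamma_n$. ∎

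**Proof of Theorem 2.** As $c$ is ultimately constant, $R_p=0$ on $A_p$ for $p$ large. Lemmas 2, 3 and 4 therefore give
$$\sqrt k\,(T_p-\gamma)=\gamma\sqrt k\,(S_p-1)+\sqrt k\,\Delta(1/u)\,\frac{D_p}{\Delta(1/u)}+o_{\mathbb P}(1)\xrightarrow{d}\mathcal N\big(\lambda\,\mathcal{AB},\gamma^2\mathcal{AV}\big).$$
By (6), $(Mu_x(M))^{1/2}(T_M-\gamma)$, taken to be $0$ when $M=0$, has the same limit. The uniform convergence theorem and $M/m\xrightarrow{\mathbb P}1$ give $Mu_x(M)/v_x\xrightarrow{\mathbb P}1$. So $v_x^{1/2}(T_M-\gamma)$ has this limit too.

Finally, Lemma 1 and the hypothesis $v_x^{1/2}\omega_n(\delta)\to0$ give $v_x^{1/2}(\widetilde\gamma_n-T_M)\xrightarrow{\mathbb P}0$. Since $\widetilde\gamma_n$ and $\widehat\gamma_n$ have the same distribution, the theorem follows. ∎
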